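# Information Leakage to a Bounded Adversary in Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the leakage of a public, randomly drawn index code to a guessing adversary that can evaluate the encoder and decoders only a limited number of times and makes subexponentially many guesses. For subexponentially many evaluations, we obtain single-letter formulas for the optimal zero-error and vanishing-error leakage rates under any memoryless message distribution with full support. For uniform messages, both rates equal the maximum acyclic induced subgraph bound of the messages unknown to the adversary, which can be polynomially smaller than the leakage rate to a maximum likelihood adversary. For uniform messages we also determine two exact tradeoffs. The first is between leakage and broadcast rate, for a family of cyclic instances and a subexponential adversary without side information. The second is between leakage and the number of evaluations, up to the number of values of one message, for $2K_2$-free undirected side information graphs.

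## I. Introduction

In index coding [1], [2], one broadcast must serve several receivers, each of which wants one message and already holds some of the others. No single-letter expression is known for the optimal broadcast rate; see [3] for a survey.

Protection against an eavesdropper has been studied both without secret keys [4] and with them [5]. Liu, Ong, Yeoh, Sadeghi, Kliewer, and Johnson [6] measured how much the codeword improves an adversary's chance of guessing the set $Q$ of messages that it lacks. They bounded the optimal leakage rate for general distributions. For uniform messages they showed that it equals the broadcast rate $\rho(Q)$ of the subproblem on $Q$. Their sequel [7] allows non-sensitive messages and gives an example in which optimal compression and optimal leakage conflict.

The adversary in [6], [7] performs maximum likelihood estimation, for which it may search the whole codebook. A receiver only evaluates its decoder once. We ask how much of the leakage is available without the search.

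Consider five uniform messages of $t$ bits on a pentagon, where each receiver knows its two neighbors. An adversary can guess messages 1, 3, and 4 and run the decoders of receivers 2 and 5. This succeeds with probability $2^{-3t}$. Maximum likelihood estimation succeeds with probability at least about $2^{-2.5t}$, whatever code is used. We show that suitable public codes hold every adversary with subexponentially many evaluations to about $2^{-3t}$. Such codes need about $3t$ broadcast bits, although $2.5t$ suffice for decoding. Against the best codes, reaching $2^{-2.5t}$ takes about $2^{t/2}$ evaluations.

Our contributions are as follows. The number of guesses is subexponential throughout.

1. For subexponentially many evaluations, we find single-letter formulas for both leakage rates, for every instance and every memoryless distribution with full support (Theorem 1). For uniform messages, both equal the maximum acyclic induced subgraph (MAIS) bound of [2]. This bound is not tight for compression, but it is exact for leakage.
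2. For the same adversary with no side information, we find the region of broadcast and leakage rates for uniform messages on a family that contains all odd cycles of length at least five (Theorem 2). In some of these instances the broadcast rate is below $3$, while minimum leakage requires rate $(n+4)/3$, where $n$ is the number of messages.
3. For uniform messages, we give a number of evaluations that always suffices to reach the leakage rate of [6]. For $2K_2$-free undirected graphs, we find the exact leakage rate for all budgets up to the number of values of one message (Theorem 3).

Counting evaluations is the approach of the random oracle model [8], and our metric is a query version of unpredictability entropy [9]. The closest work in spirit is that of Ishai, Korb, Lou, and Sahai [10], who use idealized obfuscation to pass the information-theoretic limit of wiretap coding. Our achievability proof uses the simulation technique familiar from key-dependent encryption [11] and point function obfuscation [12]. Recovering an acyclic set of messages from the others is the argument behind the MAIS bound [2] and the corresponding bound for guessing games [13].

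## II. System Model and Problem Formulation

*Notation:* We write $[n]=\{1,\ldots,n\}$ and $[a]^+=\max\{a,0\}$. The message alphabet $\mathcal X$ has size $q\ge2$, and logarithms have base $q$ unless indicated. Bold symbols denote length-$t$ sequences or tuples of them, and $N=q^t$. Asymptotic notation refers to $t\to\infty$.

The messages $\mathbf X=(\mathbf X_1,\ldots,\mathbf X_n)$ consist of $t$ independent copies of $X=(X_1,\ldots,X_n)$, whose distribution $P_X$ has full support. Receiver $i$ wants $\mathbf X_i$ and knows $\mathbf X_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$. Set $\delta=\min_i|A_i|$.

A $(t,M,f,\mathbf g)$ *index code* has an encoder $f$, which maps $\mathbf X$ and possibly private randomness to a codeword $Y\in[M]$, and deterministic decoders $g_1,\ldots,g_n$. A tuple $\mathbf x$ is *consistent* with $y$ if $g_i(y,\mathbf x_{A_i})=\mathbf x_i$ for all $i$. An error occurs if $\mathbf X$ is not consistent with $Y$.

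**Preliminaries on $\rho$ and $\mu$:** For $S\subseteq[n]$, let $\rho(S)$ be the zero-error broadcast rate of the subproblem induced by $S$. For uniform messages it equals the vanishing-error broadcast rate [14].

The confusion graph $\Gamma_t(S)$ joins $\mathbf x_S$ and $\mathbf z_S$ if they differ at some $i\in S$ and agree on $A_i\cap S$ [15]. Its independence number satisfies [3], [6]

$$\alpha(\Gamma_t(S))=N^{|S|-\rho(S)+o(1)}.\tag{1}$$

A set of receivers is *acyclic* if it can be ordered so that no member has a later member in its side information. Let $\mu(S)$ be the largest size of an acyclic subset of $S$. The MAIS bound [2] states that $\mu(S)\le\rho(S)$. We omit $S$ when $S=[n]$.

**Leakage to a bounded adversary:** An *ensemble* is a probability distribution on index codes with common $t$ and $M$. A code is drawn from it independently of the messages, and the tables of $f,g_1,\ldots,g_n$ are published. A *probe* reads one entry of one table, at any argument. The server and each receiver need one probe, and they share no secret key.

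The adversary knows the ensemble, the codeword $Y$, and the messages $\mathbf X_P$. Let $Q=[n]\setminus P$. The adversary makes at most $b=b(t)$ adaptive probes and outputs a list $K$ of at most $c=c(t)$ guesses for $\mathbf X_Q$. Its other computations are unrestricted. We regard each guess as a full tuple by appending $\mathbf X_P$. Throughout, we assume

$$b(t)\ge n,\qquad t^{-1}\log b(t)\to\theta\in[0,\infty),\qquad \log c(t)=o(t).$$

Let $\mathrm P_{\rm s}^{b}$ be the largest possible value of $\Pr\{\mathbf X\in K\}$, where the probability includes the draw of the code. Let $\mathrm P_{\rm s}$ be the largest success probability of $c$ guesses based on $\mathbf X_P$ alone. The leakage is

$$L=\log(\mathrm P_{\rm s}^{b}/\mathrm P_{\rm s})\ge0.$$

The vanishing-error leakage rate is

$$\mathcal L_\theta=\lim_{\epsilon\to0}\limsup_{t\to\infty}\,t^{-1}\inf L,$$

where the infimum is over ensembles with average error probability at most $\epsilon$. The zero-error leakage rate $\lambda_\theta$ is defined in the same way with error probability zero. Thus $\mathcal L_\theta\le\lambda_\theta$.

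Our bounds depend on $b$ and $c$ only through $\theta$, and our lower bounds also hold with $\liminf$. Removing the limit on probes gives the adversary of [6].

Finally, put $H_\infty=-\log\sum_{x_P}\max_{x_Q}P_X(x)$. Since the messages are memoryless,

$$N^{-H_\infty}\le \mathrm P_{\rm s}\le cN^{-H_\infty}.\tag{2}$$

## III. Information Leakage to a Bounded Adversary

### A. Leakage Under a General Message Distribution

Let $\pi=(i_1,\ldots,i_m)$ be an ordering of $Q$, and set $S_j=P\cup\{i_1,\ldots,i_j\}$. Call position $j$ *decoded* if $A_{i_j}\subseteq S_{j-1}$, and *guessed* otherwise. Let $O_j$ denote summation over $x_{i_j}$ at a decoded position and maximization over $x_{i_j}$ at a guessed position. Define

$$V_\pi=\sum_{x_P}O_1O_2\cdots O_m\,P_X(x),\qquad H_\pi=\sum_{j\text{ guessed}}H(X_{i_j}\mid X_{S_{j-1}}),$$

and

$$\lambda^*=H_\infty+\max_\pi\log V_\pi,\qquad \mathcal L^*=\big[H_\infty-\min_\pi H_\pi\big]^+.$$

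**Theorem 1.** *For every instance, every $P_X$ with full support, and every $P$,*

$$\lambda^*\le\lambda_\theta\le\lambda^*+(n+1)\theta,\qquad \mathcal L^*\le\mathcal L_\theta\le\mathcal L^*+(n+1)\theta.\tag{3}$$

*In particular, $\lambda_0=\lambda^*$ and $\mathcal L_0=\mathcal L^*$. The zero-error upper bound is met, for all $P_X$ and $P$ simultaneously, by one sequence of ensembles with broadcast rate $n-\delta$.*

Call a set $D$ of message tuples *$\pi$-thin* if, at every guessed position $j$, any two members of $D$ that agree on $S_{j-1}$ also agree at $i_j$. A set is *thin* if it is $\pi$-thin for some $\pi$.

For $\eta>0$, let $T_\eta$ be the set of $\mathbf x$ such that

$$\big|-t^{-1}\log P_{\mathbf X_i|\mathbf X_S}(\mathbf x_i|\mathbf x_S)-H(X_i|X_S)\big|\le\eta$$

for all $S\subseteq[n]$ and $i\notin S$. By the law of large numbers, $P_{\mathbf X}(T_\eta)\to1$. For $\mathbf x\in T_\eta$,

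$$N^{-H_\pi-n\eta}\le\prod_{j\text{ guessed}}P_{\mathbf X_{i_j}|\mathbf X_{S_{j-1}}}(\mathbf x_{i_j}|\mathbf x_{S_{j-1}})\le N^{-H_\pi+n\eta}.\tag{4}$$

**Lemma 1.** *The largest probability of a $\pi$-thin set is $V_\pi^t$. Every $\pi$-thin set $D$ satisfies $P_{\mathbf X}(D\cap T_\eta)\le N^{-H_\pi+n\eta}$.*

*Proof:* A set is $\pi$-thin exactly when it is contained in

$$\{\mathbf x:\mathbf x_{i_j}=\phi_j(\mathbf x_{S_{j-1}})\text{ for every guessed }j\}\tag{5}$$

for some functions $\phi_j$. Maximize the probability of (5) over these functions, from the last to the first. The result is the expression defining $V_\pi$, with $P_{\mathbf X}$ in place of $P_X$. Both the sum and the maximum over a sequence factorize on a product of nonnegative single-letter terms. Hence the result equals $V_\pi^t$.

For the second claim, expand $P_{\mathbf X}(\mathbf x)$ by the chain rule, starting with $\mathbf x_P$ and following $\pi$. Bound the guessed factors by (4). The product of the remaining factors sums to one over (5). ∎

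*Proof of the lower bounds in (3):* Fix $\pi$. The adversary builds one estimate $\hat{\mathbf x}$, starting from $\hat{\mathbf x}_P=\mathbf X_P$ and following $\pi$. At each decoded position it sets $\hat{\mathbf x}_{i_j}=g_{i_j}(Y,\hat{\mathbf x}_{A_{i_j}})$. This takes at most $n$ probes in total.

Against a zero-error ensemble, it fills the guessed positions using optimal functions $\phi_j$ from Lemma 1. It succeeds whenever $\mathbf X$ lies in (5), so $\mathrm P_{\rm s}^b\ge V_\pi^t$.

Against an ensemble with error probability at most $\epsilon<1$, it draws each guessed sequence from $P_{\mathbf X_{i_j}|\mathbf X_{S_{j-1}}}(\cdot|\hat{\mathbf x}_{S_{j-1}})$. If $\mathbf X=\mathbf x$ is consistent with $Y$, its success probability is the product in (4). Therefore

$$\mathrm P_{\rm s}^b\ge(1-\epsilon-o(1))N^{-H_\pi-n\eta}.$$

Now optimize over $\pi$, apply (2) and $L\ge0$, and let $\eta\to0$. ∎

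For the upper bounds, we reduce every attack to the following game. A deterministic player is given the part $\mathbf x_P$ of a hidden tuple $\mathbf x$. It may perform two kinds of tests.

- An *equality test* asks whether $\mathbf x=\mathbf z$.
- A *receiver test* $(i,\mathbf a)$ returns $\mathbf x_i$ if $\mathbf x_{A_i}=\mathbf a$, which we call a *hit*. Otherwise it returns $\perp$.

The player wins if its final list contains $\mathbf x$.

**Lemma 2.** *A player with at most $r$ adaptive tests and list size $c$ wins on a set covered by at most $\Delta(r)=(r+1)^n(r+c)$ thin sets.*

*Proof:* Modify the player so that it adds the argument of each equality test to its list and continues as if the answer were no. The winning set does not shrink, and the list has size at most $r+c$. We may also assume that it never tests receiver $i$ after a hit at $i$, since the answer is then known.

Assign to each winning $\mathbf x$ a signature. This consists of the position of $\mathbf x$ in the list and, for each $i\in[n]$, the time of the hit at $i$, or $0$ if there is none. There are at most $\Delta(r)$ signatures. We show that the tuples with a given signature form a thin set.

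Let $l_1,\ldots,l_h$ be the receivers hit, in time order. Build an ordering $\pi$ as follows. For $s=1,\ldots,h$, append the elements of $A_{l_s}\cap Q$ not yet placed, and then append $l_s$ if it lies in $Q$ and is not yet placed. Finally, append the rest of $Q$. There are three kinds of positions.

- If $l_s$ is appended at the end of step $s$, its position is decoded.
- Consider an element of $A_{l_s}$ appended in step $s$. Two tuples with this signature that agree on $P\cup\{l_1,\ldots,l_{s-1}\}$ produce the same answers before the $s$-th hit. The test at that hit is therefore the same for both, so they agree on $A_{l_s}$.
- Consider an element appended after step $h$. Two tuples with this signature that agree on $P\cup\{l_1,\ldots,l_h\}$ produce the same list and occupy the same position in it. They are therefore equal.

In the last two cases, the coordinates on which agreement is assumed lie in $P$ or earlier in $\pi$. Hence the set is $\pi$-thin. ∎

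**Lemma 3.** *For each $t$ there is a zero-error ensemble, not depending on $P_X$ or $P$, with $M=O(t)N^{n-\delta}$ and the following property. For every adversary with $b$ probes and every set $T$ of tuples,*

$$\Pr\{\mathbf X\in K\cap T\}\le O(t)\,\Delta((n+1)b)\max_{D\text{ thin}}P_{\mathbf X}(D\cap T).\tag{6}$$

*The implied constants depend only on $n$ and $q$.*

*Proof:* Set

$$\kappa=\frac1{2nN^{n-\delta}},\qquad M=\Big\lceil\frac2\kappa\ln(2N^n)\Big\rceil.$$

Form sets $B_1,\ldots,B_M$ by placing each tuple in each set independently with probability $\kappa$. Define the tables as follows.

1. The value $g_i(y,\mathbf a)$ is the lexicographically least $\mathbf z_i$ among the $\mathbf z\in B_y$ with $\mathbf z_{A_i}=\mathbf a$. It is a fixed default if there is no such $\mathbf z$.
2. Say that $y$ *serves* $\mathbf x$ if $\mathbf x\in B_y$ and $\mathbf x$ is consistent with $y$. The value $f(\mathbf x)$ is the least $y$ that serves $\mathbf x$, or $\perp$ if there is none.

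Fewer than $nN^{n-\delta}$ other tuples agree with $\mathbf x$ on some $A_i$. If $B_y$ contains $\mathbf x$ and none of these, then $y$ serves $\mathbf x$. This has probability at least $\kappa/2$, independently over $y$. So with probability at least $1-N^ne^{-M\kappa/2}\ge1/2$, every tuple is served. The ensemble is the law of the tables conditioned on this event. It has zero error.

To prove (6), we may assume that the adversary is deterministic. Extend it arbitrarily, with the same limits $b$ and $c$, to tables outside the ensemble. Write $K(y,\mathbf x_P)$ for its list. Removing the conditioning costs a factor of at most two, and $f(\mathbf x)=y$ implies $\mathbf x\in B_y$. Thus

$$\Pr\{\mathbf X\in K\cap T\}\le2\kappa\sum_{y=1}^M\sum_{\mathbf x\in T}P_{\mathbf X}(\mathbf x)\Pr\{\mathbf x\in K(y,\mathbf x_P)\mid\mathbf x\in B_y\},\tag{7}$$

where the probabilities on the right refer to the independent sets.

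Fix $y$. Given $\mathbf x\in B_y$, the set $B_y$ is distributed as $B'\cup\{\mathbf x\}$, where $B'$ has the unconditioned law of $B_y$. Fix $B'$ and all $B_{y'}$ with $y'\ne y$; their joint law does not depend on $\mathbf x$. A player who knows these sets can simulate the adversary on input $(y,\mathbf x_P)$:

- A probe of $g_i(y',\cdot)$ with $y'\neq y$ needs no test.
- A probe of $g_i(y,\mathbf a)$ needs only the test $(i,\mathbf a)$.
- A probe of $f(\mathbf z)$ requires deciding whether $y$ serves $\mathbf z$. One equality test and $n$ receiver tests suffice.

By Lemma 2, the tuples $\mathbf x$ on which the simulation wins are covered by $\Delta((n+1)b)$ thin sets. Averaging over the fixed sets, the inner sum in (7) is at most $\Delta((n+1)b)\max_DP_{\mathbf X}(D\cap T)$. Since $M\kappa=O(t)$, this proves (6). ∎

*Proof of the upper bounds in (3):* We have $\Delta((n+1)b)=N^{(n+1)\theta+o(1)}$. Take $T$ to be the set of all tuples. Lemmas 1 and 3 give

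$$\mathrm P_{\rm s}^b\le N^{(n+1)\theta+o(1)}\max_\pi V_\pi^t.$$

With (2), this proves the zero-error bound and the last assertion of the theorem.

For vanishing error, modify the encoder to send one new codeword whenever $\mathbf X\notin T_\eta$. The decoders output a default value on this codeword. The error probability tends to zero, and each probe of the modified code needs at most one probe of the original.

The adversary's list for the new codeword depends only on $\mathbf X_P$ and on randomness independent of the messages. It therefore contributes at most $\mathrm P_{\rm s}$ to the success probability. Apply Lemmas 1 and 3 with $T=T_\eta$ to the other codewords. We obtain

$$\mathrm P_{\rm s}^b\le\mathrm P_{\rm s}+N^{(n+1)\theta-\min_\pi H_\pi+n\eta+o(1)}.$$

Use (2) and let $\eta\to0$. ∎

*Remark 1:* Preparing the tables in Lemma 3 takes exponential work. If broadcast rate $n$ is acceptable, a public random oracle suffices. Identify $\mathcal X$ with $\mathbb Z_q$, take independent uniformly random functions $h_i$, and send

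$$\mathbf Y_i=\mathbf X_i-h_i(\mathbf X_{A_i}),\qquad i\in[n].\tag{8}$$

This codeword is uniform and independent of $\mathbf X$. Given both, each $h_i$ is uniformly random except for the entry $h_i(\mathbf X_{A_i})=\mathbf X_i-\mathbf Y_i$. A player can thus draw its own codeword and tables, and simulate each evaluation of $h_i$ with one receiver test. By Lemmas 1 and 2, this ensemble also attains $\lambda_0$.

For an example, consider the instance of [6, Fig. 1], with $A_1=\{2\}$, $A_2=\{1\}$, and $P=\emptyset$. The pairs $00,01,10,11$ have probabilities $0.1,0.2,0.3,0.4$. The two orderings give $V_\pi=0.7$ and $0.6$, and $H_\pi=H(X_1)$ and $H(X_2)$. Hence

$$\lambda_0=\log(7/4)\approx0.807,\qquad \mathcal L_0=\log(5/2)-H(X_1)\approx0.441.$$

### B. Leakage Under a Uniform Message Distribution

**Corollary 1.** *If $P_X$ is uniform, then $\mathcal L_0=\lambda_0=\mu(Q)$.*

*Proof:* We have $H_\infty=|Q|$, and both $-\log V_\pi$ and $H_\pi$ equal the number of guessed positions. Both rates therefore equal the largest number of decoded positions in an ordering. The messages at decoded positions form an acyclic set. Conversely, if an acyclic set is placed last, in its acyclic order, then all its positions are decoded. ∎

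*Remark 2:* With unlimited probes, both rates equal $\rho(Q)$ [6, Corollary 1]. Lexicographic powers of the pentagon have $\rho/\mu=\Omega(n^{1-2\log_52})$, where the exponent is about $0.139$ [16, Theorem 1.3]. On these instances, with $P=\emptyset$, a subexponential adversary can be held to a fraction of the leakage rate of [6] that vanishes as $n$ grows.

### C. Leakage Under a Broadcast Rate Constraint

For uniform messages and $P=\emptyset$, every rate-optimal code minimizes the leakage rate to a maximum likelihood adversary, since $L\le\log M$. Against a bounded adversary, the two goals can conflict.

Let $\theta=0$. Call $(R,\ell)$ *achievable* if, for every $\epsilon>0$, some sequence of ensembles has error probability eventually at most $\epsilon$ and satisfies $\limsup t^{-1}\log M\le R$ and $\limsup t^{-1}L\le\ell$.

Consider the instances

$$n=k(u+1)+v,\qquad A_i=\{i-v,\ldots,i-1\}\cup\{i+1,\ldots,i+u\},\tag{9}$$

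where $k\ge2$, $1\le u\le v$, and indices are taken modulo $n$. Here $\delta=u+v$ and $n-\delta-2\ge1$. The case $u=v=1$ is the undirected cycle of length $2k+1$. Maleki, Cadambe, and Jafar [17] showed that side information of this form has broadcast rate

$$\rho=\frac{n-v+u}{u+1}=k+\frac u{u+1}.$$

**Theorem 2.** *For the instances (9), with uniform messages, $P=\emptyset$, and $\theta=0$, the pair $(R,\ell)$ is achievable if and only if*

$$R\ge\rho\qquad\text{and}\qquad \ell\ge k+\frac{[n-\delta-R]^+}{n-\delta-2}.\tag{10}$$

*Every such pair is achievable with zero error.*

The converse shows that a short code must have a decoder that gives the right answer for many wrong values of one input. The adversary exploits this by running that decoder on a random value.

*Proof of the converse in (10):* For $j\in[n]$, let

$$I_j=\{j+u+s(u+1):0\le s<k\}.$$

The offsets of its elements from $j$ range from $u$ to $n-v-1$, so $A_j\cap I_j=\{j+u\}$. The offset from any element to a later one lies between $u+1$ and $n-v-u-1$, so $I_j$ is acyclic in this order.

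It follows that $k\le\mu\le\rho<k+1$, and Corollary 1 gives $\ell\ge k$. Also $R\ge\rho$, because an ensemble with error probability at most $\epsilon$ contains a code with that property.

Now fix an ensemble with error probability at most $\epsilon<1$, and define $\omega>0$ by

$$MN^{\delta-n}\,\omega^{\,n-\delta-2}=\frac{1-\epsilon}2.\tag{11}$$

For a given code and a tuple $\mathbf x$ consistent with $y$, let

$$d_j(y,\mathbf x)=\big|\{\mathbf z\in\mathcal X^t:g_j(y,\mathbf x_{A_j\setminus\{j+u\}},\mathbf z)=\mathbf x_j\}\big|,$$

where $\mathbf z$ takes the place of message $j+u$. Call $\mathbf x$ *light* for $y$ if $d_j(y,\mathbf x)\le\omega$ for all $j$, and *heavy* otherwise. Both terms apply only to consistent tuples.

We count the light tuples for a fixed $y$ by revealing their coordinates in order.

- There are $N^\delta$ choices of $\mathbf x_{A_{v+1}}$. Each determines $\mathbf x_{v+1}$, and hence all of $\mathbf x_1,\ldots,\mathbf x_{\delta+1}$.
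- For $l=\delta+2,\ldots,n-1$, the set counted by $d_{l-u}$ depends only on $\mathbf x_{l-\delta},\ldots,\mathbf x_{l-1}$, and it contains $\mathbf x_l$. So $\mathbf x_l$ has at most $\omega$ choices.
- The decoder $g_n$ determines $\mathbf x_n$.

Thus each codeword has at most $N^\delta\omega^{n-\delta-2}$ light tuples. By (11), $\mathbf X$ is light for $Y$ with probability at most $(1-\epsilon)/2$. It is therefore heavy with probability at least $(1-\epsilon)/2$.

The adversary picks $j\in[n]$ uniformly and guesses the $n-k-1$ messages outside $I_j\cup\{j\}$ uniformly. It estimates message $j$ by probing $g_j$ with a uniformly random $\mathbf z$ in place of message $j+u$. It then discards $\mathbf z$ and decodes $I_j$ in order. This takes $k+1\le n$ probes.

Suppose that $\mathbf X$ is heavy. With probability at least $1/n$, the chosen $j$ has $d_j>\omega$. The guesses are right with probability $N^{-(n-k-1)}$. Given both events, message $j$ is estimated correctly with probability at least $\omega/N$, and then all of $I_j$ is decoded correctly. Hence

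$$\mathrm P_{\rm s}^b\ge\frac{1-\epsilon}{2n}\,\omega N^{k-n}.$$

Together with (2) and (11), this yields

$$\frac Lt\ge k+\frac{n-\delta-t^{-1}\log M}{n-\delta-2}-o(1),$$

as required. ∎

*Proof of the achievability in (10):* Fix $\sigma\in[0,1]$. Split each message into parts of lengths $t_1=\lfloor\sigma t\rfloor$ and $t_2=t-t_1$. Encode the first parts with a fixed zero-error code having $M_1=q^{t_1\rho+o(t)}$ codewords. Encode the second parts with the ensemble of Lemma 3.

Given any adversary, replace the first codeword in its input by a uniformly random one. This preserves at least a fraction $1/M_1$ of its success probability. The first parts are now independent of the list and of the second parts. By Lemmas 1 and 3, some listed tuple has the right second parts with probability at most $q^{-(n-k)t_2+o(t)}$. Therefore

$$\mathrm P_{\rm s}^b\le M_1\cdot c\,q^{-nt_1}\cdot q^{-(n-k)t_2+o(t)},$$

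and so $L\le t_1\rho+t_2k+o(t)$.

This achieves the pair $\sigma(\rho,\rho)+(1-\sigma)(n-\delta,k)$. Since $n-\delta-\rho=\frac u{u+1}(n-\delta-2)$, these pairs form the sloping boundary of (10). Every other pair in (10) is coordinatewise at least one of them. ∎

*Remark 3:* On the instances (9), every rate-optimal sequence of ensembles leaks at the full rate $\rho$ to an adversary with only $k+1$ probes. At the other end, take $k=2$ and $u=v$. Then $n=3u+2$ and $\rho<3$, but the minimum leakage rate $2$ requires broadcast rate $u+2=(n+4)/3$. Minimum leakage can thus multiply the broadcast rate by more than $n/9$. By Theorem 1, a factor of $n$ always suffices for uniform messages.

### D. Leakage Under an Exponential Number of Probes

The side information on $Q$ is *undirected* if $j\in A_i\Leftrightarrow i\in A_j$ for all $i,j\in Q$. The resulting graph is *$2K_2$-free* if no four vertices induce exactly two disjoint edges. Examples include the complement of every cycle of length at least five, and in particular the pentagon.

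**Theorem 3.** *If $P_X$ is uniform, then for every $\theta\ge0$,*

$$\min\{\mu(Q)+\theta,\ \rho(Q)\}\le\mathcal L_\theta\le\lambda_\theta\le\rho(Q).\tag{12}$$

*If also the side information on $Q$ is undirected and $2K_2$-free, and $\theta\le1$, then*

$$\mathcal L_\theta=\lambda_\theta=\min\{\mu(Q)+\theta,\ \rho(Q)\}.\tag{13}$$

The bound $\lambda_\theta\le\rho(Q)$ holds even with unlimited probes [6, Theorem 1]. In the remaining proofs, let $\tau=|Q|-\mu(Q)$.

*Proof of the lower bound in (12):* Fix the code, $y$, and $\mathbf x_P$. Let $F$ be the set of $\mathbf x_Q$ such that $g_i(y,\mathbf x_{A_i})=\mathbf x_i$ for all $i\in Q$. As in [6], no two members of $F$ are adjacent in $\Gamma_t(Q)$, so $|F|\le\alpha(\Gamma_t(Q))$.

Let $I\subseteq Q$ be a largest acyclic set. In one trial, the adversary guesses $\mathbf x_{Q\setminus I}$ uniformly, decodes $I$ in order, and checks whether the result lies in $F$. A trial takes at most $n$ probes and produces each member of $F$ with probability exactly $N^{-\tau}$.

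The adversary runs $s=\lfloor b/n\rfloor$ independent trials and outputs the first member of $F$ found. Each member is output with probability

$$\frac{1-(1-|F|N^{-\tau})^s}{|F|}\ge\frac12\min\Big\{sN^{-\tau},\frac1{\alpha(\Gamma_t(Q))}\Big\}.$$

Here we used $1-(1-a)^s\ge\frac12\min\{as,1\}$ for $a\in[0,1]$. Since $\mathbf X_Q\in F$ with probability at least $1-\epsilon$, the bound follows from (1) and (2). ∎

*Proof of the upper bound in (13):* It remains to show that $\lambda_\theta\le\mu(Q)+\theta$. Send $\mathbf X_P$ uncoded and use (8) on the subproblem induced by $Q$. Since $\mathbf X_P$ is independent of $\mathbf X_Q$, we may assume $Q=[n]$. We may also assume that the graph has an edge, since otherwise $\mu=\rho$, and that the adversary is deterministic.

Let $F_y=f^{-1}(y)$, which is the set of tuples consistent with $y$. There are $N^n$ codewords, and the success probability is $N^{-n}\sum_y\mathbb E|K(y)\cap F_y|$. So it suffices to prove, uniformly in $y$, that

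$$\mathbb E|K(y)\cap F_y|\le N^{\theta-\tau+o(1)}.\tag{14}$$

Fix $y$. The tables $G_i=g_i(y,\cdot)=\mathbf y_i+h_i$ are independent and uniformly random. Any probe can be answered by reading at most $n$ of their entries. Let the adversary also read the $n$ entries $G_i(\mathbf x_{A_i})$ of each listed tuple $\mathbf x$. It then reads at most $r=n(b+c)$ entries, and we may assume that none is read twice.

Set $w=\lceil\max\{2er/N,(n+1)\log_2N\}\rceil$. Since $\theta\le1$, we have $w=N^{o(1)}$. The successive answers are independent and uniform. The probability that some value is returned at least $w$ times is therefore at most

$$N\binom rwN^{-w}\le N\Big(\frac{er}{wN}\Big)^w\le N2^{-w}\le N^{-n}.\tag{15}$$

Consider $\mathbf x\in K(y)\cap F_y$, and order the vertices by the times at which their entries for $\mathbf x$ are read. Let $i$ be the first vertex adjacent to an earlier one, and call its reading time the *critical time* of $\mathbf x$. Let $J\ne\emptyset$ be the set of its earlier neighbors. Let $U$ be the set of vertices with no neighbor in $J\cup\{i\}$.

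An edge in $U$, together with an edge from $i$ to $J$, would induce $2K_2$. So $U$ is independent. The vertices before $i$ also form an independent set. It follows that $W=U\cup J$ is independent and contains every vertex before $i$. Consequently, at least $\tau$ vertices lie outside $W$, and their entries for $\mathbf x$ are unread before the critical time.

Now fix a time $s$ and a history of the first $s-1$ reads in which no value is returned $w$ times. This history determines the next entry to be read, say $G_i(\mathbf a)$. A *pattern* consists of a nonempty independent set $J\subseteq A_i$ and, for each $j\in J$, an already read entry of $G_j$ with value $\mathbf a_j$. There are at most $w^n$ patterns, and every tuple with critical time $s$ gives rise to one.

Fix a pattern, which determines $U$ and $W$. The argument $\mathbf a$ and the arguments of the chosen entries allow at most one value of $\mathbf x$ on

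$$A_i\cup\bigcup_{j\in J}A_j=[n]\setminus U.$$

Condition further on the whole tables $G_l$ for $l\in U$. Since $U$ is independent, consistency now determines $\mathbf x_U$ as well.

For this single candidate to have critical time $s$ and the given pattern, its entries at all vertices $l\notin W$ must be unread and must equal $\mathbf x_l$. Unread entries of those tables are still independent and uniform. So this has probability at most $N^{-\tau}$.

Summing over times and patterns and using (15), we get

$$\mathbb E|K(y)\cap F_y|\le rw^nN^{-\tau}+cN^{-n},$$

which proves (14). ∎

For the pentagon with $P=\emptyset$, Theorem 3 gives $\mathcal L_\theta=\lambda_\theta=\min\{2+\theta,5/2\}$ for every $\theta\ge0$.

*Remark 4:* The $2K_2$-free hypothesis cannot be dropped from (13). On two disjoint pentagons, running the attack separately on each gives $\mathcal L_\theta\ge\min\{4+2\theta,5\}$. We have not determined $\mathcal L_\theta$ for general instances in the range $0<\theta<\rho(Q)-\mu(Q)$.

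*Remark 5:* Our results need no complexity assumption, but they concern probes of a random code, not running time against a fixed code. If $\mathsf P=\mathsf{NP}$ and the decoders run in polynomial time, then an almost uniform member of the set $F$ above can be generated in polynomial time [18]. This attack attains leakage rate at least $\rho(Q)$. A running-time version of Corollary 1 for such codes would therefore imply $\mathsf P\ne\mathsf{NP}$.
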